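# Tight Generalization Bounds for Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression (MIR), each training example is a bag of $k$ feature-vectors together with the label of one undisclosed *primary* member. The standard objective charges a regressor, on each bag, the squared error of its best-fitting prediction. For i.i.d. bags with labels in $[0,1]$, Chauhan et al. [2024] showed that instance-level error $\varepsilon$ forces a bag-loss of order $\varepsilon^{2k+1}$, uniformly over a class of pseudo-dimension $d$, given about $d\varepsilon^{-4k}$ bags. We determine the optimal form of this theorem. Throughout the nontrivial range $\varepsilon\le 1/4$, the best bag-loss threshold is exactly $\varepsilon^k$. The number of bags needed to guarantee a fixed fraction of it is $\Theta\big((d\log(k/\varepsilon)+\log(1/\delta))/\varepsilon^k\big)$, where $\delta$ is the failure probability and the implied constants are absolute. If an adversary picks the primary instances after seeing the sample, both statements hold with $2(\varepsilon/2)^k$ in place of $\varepsilon^k$. We also compare with learners that may use any objective. Up to logarithmic factors, their optimal error from $m$ bags is $kd/m$ for random primary instances and $(d/m)^{1/k}$ for adversarial ones.

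## 1 INTRODUCTION

A supervised learner normally sees a label next to every feature-vector. When labels are costly or sensitive, it may only see one label for a whole group, or *bag*, of feature-vectors. In *multiple instance regression* (MIR), due to Ray and Page [2001], this bag-label is the real-valued label of one hidden member of the bag, its *primary* instance. The aim is still to predict the labels of individual instances.

The usual way to score a regressor $h$ is to let it pick the primary instances. Each bag contributes the smallest squared difference between its label and a prediction of $h$ on that bag. We call the average of these contributions the *bag-loss*. Since $h$ gets $k$ attempts on a bag of size $k$, the bag-loss can be far below the instance-level mean-squared error (mse). How small must the bag-loss be, and on how many bags, before the mse is guaranteed to be below $\varepsilon$?

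Chauhan et al. [2024] gave the first answer, for bags of i.i.d. instances with a uniformly random primary instance. They showed that bag-loss $\varepsilon_{\rm MIR}$ implies mse $O(\varepsilon_{\rm MIR}^{1/(2k+1)})$. We find the optimal exponent, leading constant and number of bags. We do so in their model, which we call *uniform*, and also in an *arbitrary* model, where the primary instances may be chosen in any way after all bags are drawn.

**Theorem 1.1** (generalization bound, informal). *Let $\mathcal F$ be a class of $[0,1]$-valued regressors of pseudo-dimension $d$, and let the instances be labeled by any $[0,1]$-valued function. Let $\varepsilon\le1/4$. Put $\theta=\varepsilon^k$ in the uniform model and $\theta=2(\varepsilon/2)^k$ in the arbitrary model. Given*
$$m=O\left(\frac{d\log(k/\varepsilon)+\log(1/\delta)}{\theta}\right)$$
*i.i.d. bags of size $k\ge2$, with probability $1-\delta$ every $h\in\mathcal F$ with bag-loss below $0.99\,\theta$ has mse below $\varepsilon$.*

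Any constant below 1 can replace $0.99$. The constant regressor $1/2$ always has mse at most $1/4$, so the theorem covers every nontrivial accuracy. Our second result shows that neither the threshold nor the sample size can be improved.

**Theorem 1.2** (tightness, informal). *In both models, some regressor with mse $\varepsilon$ has expected bag-loss exactly $\theta$. Moreover, for all $d\ge18$ and all $k,\varepsilon$ as above, there is a class of pseudo-dimension at most $d$ with the following property. If $\delta\le 1/2$ and $m$ is below the bound of Theorem 1.1 by a large enough absolute constant factor, then with probability more than $\delta$ the class contains a regressor with mse $\varepsilon$ and zero bag-loss.*

| | Bag-loss forced by mse $\varepsilon$ | Number of bags |
|---|---|---|
| Chauhan et al. [2024], Theorem 3.1 | $\varepsilon^{2k+1}/16$ | $\frac{m}{\log m}\ge d\big(\frac{O(1)}{\varepsilon^2}\big)^{2k}\log\frac{k}{\varepsilon\delta}$ |
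| This work, uniform | $0.99\,\varepsilon^k$ | $\Theta\big((1/\varepsilon)^{k}(d\log\frac k\varepsilon+\log\frac1\delta)\big)$ |
| This work, arbitrary | $0.99\cdot 2(\varepsilon/2)^k$ | $\Theta\big((2/\varepsilon)^{k}(d\log\frac k\varepsilon+\log\frac1\delta)\big)$ |

Table 1: Generalization bounds for labels in $[0,1]$.

Section 5 asks whether the $k$th power is due to the objective or to the data. In the arbitrary model it is due to the data: no learner achieves worst-case error below order $(d/m)^{1/k}$, so minimizing the bag-loss is nearly optimal. In the uniform model it is due to the objective, since the best learner has error $kd/m$ up to a logarithmic factor.

### 1.1 PREVIOUS RELATED WORK

The closest work is [Chauhan et al., 2024], whose setting and objective we adopt. Their proof finds a set of measure $\Omega(\varepsilon^2)$ on which all predictions are far from all labels, and counts the bags inside that set. They also prove that the bag-loss is NP-hard to approximate for linear regressors. Our results are statistical and make no claim about running time.

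Gupta and Saket [2025] subsequently gave an efficient algorithm for linear regressors on Gaussian bags. For general classes, they showed that an optimizer of a different bag-level loss approximates a scaled version of the target. Their results assume uniformly random primary instances and do not concern the objective studied here. Theorem 5.1 determines, up to a logarithm, the best distribution-free rate that any such alternative method can have.

For classification with $c$ classes and a bag-label that is a fixed function of the instance-labels, Wang et al. [2023] obtained a bag to instance bound with exponent $1/k$ under an unambiguity condition. Their sample bound has a factor $c^{2k-2}$ and does not cover real-valued labels. Sabato and Tishby [2012] showed that passing from instances to bags multiplies the VC-dimension by $O(\log k)$, and we use their counting argument. For bags of size one, it is known that consistent learners can require the factor $\log(1/\varepsilon)$ [Auer and Ortner, 2007].

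With a uniformly random primary instance, the expected bag-label is the average label of the bag, as noted by Agarwal et al. [2024]. This links MIR to learning from label proportions, where squared losses on bag averages give fast rates [Li et al., 2024, Busa-Fekete et al., 2025]. The least squares bound in Section 5 follows that approach. Applebaum et al. [2026] study a related attribution problem with binary labels.

### 1.2 OVERVIEW OF PROOF TECHNIQUES

**The exact threshold.** We prove the tangent-line form of the inequality "expected bag-loss $\ge(\text{mse})^k$". From the distribution of the predictions we build a convex function $\Phi$ on $[0,1]$. Whatever its true label, an instance with prediction $b$ contributes at most twice the area of the region above the graph of $\Phi$ and below the height $\Phi(b)$. Integrating over the sublevel sets of $\Phi$ accounts for overestimates and underestimates together, with no loss in the constant (Lemma 3.3).

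**The number of bags.** Covering the bag-losses at scale $\theta$ would cost $\log(1/\theta)\approx k\log(1/\varepsilon)$ per dimension. We use a much coarser cover of $\mathcal F$, at scale $\mathrm{poly}(\varepsilon/k)$. For each $g$ in the cover, we select about $m\theta$ *witness* bags that exhibit the loss of $g$. The selection is thinned at random, so that an instance of a witness bag has density $O(k/\varepsilon^2)$ relative to the original distribution. As a result, a regressor near $g$ differs noticeably from $g$ on only a small fraction of the witnesses. Uniform convergence to *constant* accuracy on the witnesses then finishes the proof.

**The lower bound.** We use $\Theta(d)$ circles, and regressors that err on one arc of each circle. A second moment calculation shows that some choice of arcs has zero bag-loss with a probability that is not too small. Concentration upgrades this to a choice that typically fails on only $O(d)$ bags. This combination is due to Frieze [1990], who used it for independent sets in random graphs. The remaining bags are repaired by changing the regressor at $O(d)$ points.

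## 2 PRELIMINARIES

### 2.1 NOTATIONS AND PROBLEM DEFINITION

Let $\mathcal D$ be a distribution on a set $\mathcal X$ of feature-vectors, and let $f^*:\mathcal X\to[0,1]$ be the labeling. For $h:\mathcal X\to[0,1]$ define
$$\mathsf{err}(h):=\mathbb E_{\mathcal D}\big[(h(\mathbf x)-f^*(\mathbf x))^2\big].$$

Fix $k\ge2$. A sample $\mathcal I$ consists of independent bags $B_j=(\mathbf x_{1j},\dots,\mathbf x_{kj})\sim\mathcal D^k$ for $j\in[m]$, with bag-labels $\sigma_j=f^*(\mathbf x_{i_jj})$. The primary indices $i_j$ are hidden, and are chosen in one of two ways.

- **Uniform model.** They are uniform on $[k]$ and independent of each other and of the bags. This is IID-MIR$[f^*,k,m]$ of [Chauhan et al., 2024].
- **Arbitrary model.** They are chosen by an adversary who knows $f^*$ and all $m$ bags.

The bag-loss is
$$\mathsf{val}_2(\mathcal I,h):=\frac1m\sum_{j=1}^m\min_{i\in[k]}\big(h(\mathbf x_{ij})-\sigma_j\big)^2 .$$

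Put $\tau=1$ in the uniform model and $\tau=2$ in the arbitrary model, and define
$$\theta:=\tau(\varepsilon/\tau)^k,\qquad \lambda:=k\theta/\varepsilon,\qquad \varepsilon_k:=\tfrac12k^{-1/(k-1)}. \tag{1}$$
We have $\varepsilon_k\ge1/4$, and $\varepsilon_k\to1/2$ as $k\to\infty$.

Logarithms are natural, and $u_+:=\max\{u,0\}$. Results for labels in $[0,R]$ follow by dividing $\mathsf{err}$ and $\mathsf{val}_2$ by $R^2$. We make the customary measurability assumptions on function classes.

### 2.2 USEFUL CONCEPTS AND TOOLS

The pseudo-dimension $\mathsf{Pdim}(\mathcal F)$ is the VC-dimension of the sets $\{(\mathbf x,r):h(\mathbf x)>r\}$, $h\in\mathcal F$. Suppose it is at most $d$, where $d\ge1$. By Sauer's lemma, the comparisons $h(\mathbf x_i)>r_i$ have at most $(en/d)^d$ patterns on any $n\ge d$ pairs $(\mathbf x_i,r_i)$. The same holds for the comparisons $h(\mathbf x_i)<r_i$. We also use four published results.

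**Theorem 2.1** ([Haussler, 1995]). *Let $P$ be a distribution and $\xi\in(0,1]$. Any class of $[0,1]$-valued functions of pseudo-dimension at most $d$ contains a $\xi$-cover of itself in $L_1(P)$ of size at most $e(d+1)(2e/\xi)^d$.*

**Theorem 2.2** ([Talagrand, 1994]; see Chapter 4 of [Anthony and Bartlett, 2009]). *There is an absolute constant $C$ with the following property. For a family of sets of VC-dimension at most $d'\ge1$, take $N\ge C(d'+\log(1/\delta'))/\alpha^2$ i.i.d. points. With probability at least $1-\delta'$, the empirical frequency of every set in the family is within $\alpha$ of its probability.*

**Theorem 2.3** ([Boucheron et al., 2003]). *Let $X$ be a bounded function of $m$ independent variables, and let $X^{(j)}$ be its value when the $j$th variable is resampled. Suppose that the conditional expectation of $\sum_j(X^{(j)}-X)_+^2$, given the original variables, is always at most $c$. Then $\Pr[X\le\mathbb EX-t]\le e^{-t^2/(4c)}$ for all $t\ge0$.*

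**Theorem 2.4** (special case of Theorem 11.4 of [Györfi et al., 2002]). *Take $m$ i.i.d. copies of a pair $(B,\sigma)$ with $\sigma\in[0,1]$. Let $g^*(B)=\mathbb E[\sigma\mid B]$, and let $\hat L$ denote the empirical squared loss. Suppose a class $\mathcal G$ of $[0,1]$-valued functions has an empirical $L_1$ cover at scale $\alpha/40$ of size at most $N$ on any $m$ points. Then, with probability at least $1-14Ne^{-\alpha m/2568}$, every $g\in\mathcal G$ satisfies*
$$\mathbb E(g-g^*)^2\le2\big(\hat L(g)-\hat L(g^*)\big)+2\alpha .$$

## 3 GENERALIZATION ERROR BOUND

Let $\mathcal F$ be a class of $[0,1]$-valued regressors with $\mathsf{Pdim}(\mathcal F)\le d$. The labeling $f^*$ need not belong to $\mathcal F$.

**Theorem 3.1.** *There is an absolute constant $K_0$ such that the following holds. Let $\gamma,\delta\in(0,1)$. Let $\varepsilon\in(0,\varepsilon_k]$ in the uniform model, or $\varepsilon\in(0,1]$ in the arbitrary model, and let $\theta$ be as in (1). If*
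$$m\ge\frac{K_0}{\gamma^2\theta}\left(d\log\frac{k}{\gamma\varepsilon}+\log\frac1\delta\right), \tag{2}$$
*then with probability at least $1-\delta$, every $h\in\mathcal F$ with $\mathsf{err}(h)\ge\varepsilon$ satisfies*
$$\mathsf{val}_2(\mathcal I,h)\ge(1-\gamma)\theta .$$
*In the arbitrary model this holds simultaneously for all choices of primary instances.*

Taking $\gamma=1/2$ and $\theta=2\varepsilon_{\rm MIR}$ gives the contrapositive form.

**Corollary 3.2.** *There is an absolute constant $K_1$ such that the following holds. Let $\varepsilon_{\rm MIR}\in(0,1)$ and*
$$m\ge\frac{K_1}{\varepsilon_{\rm MIR}}\left(d\log k+\frac dk\log\frac1{\varepsilon_{\rm MIR}}+\log\frac1\delta\right).$$
*With probability at least $1-\delta$, every $h\in\mathcal F$ with $\mathsf{val}_2(\mathcal I,h)<\varepsilon_{\rm MIR}$ satisfies:*

- *$\mathsf{err}(h)<(2\varepsilon_{\rm MIR})^{1/k}$ in the uniform model, provided this bound is at most $\varepsilon_k$;*
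- *$\mathsf{err}(h)<2\,\varepsilon_{\rm MIR}^{1/k}$ in the arbitrary model.*

The rest of this section proves Theorem 3.1. Reordering a bag does not affect $\mathsf{val}_2$. In the uniform model we may therefore assume, in this section, that the first instance of each bag is primary.

### 3.1 BAG ERROR LOWER BOUND FOR A FIXED REGRESSOR

The following lemma is the source of the threshold $\varepsilon^k$.

**Lemma 3.3.** *Let $(Y,H)$ be a random pair in $[0,1]^2$, let $\varepsilon\in(0,\varepsilon_k]$, and let $\lambda=k\varepsilon^{k-1}$. Define*
$$G(y,t):=\Pr[|H-y|>t],\qquad\psi(y,t):=\min\{G(y,t)^{k-1},2\lambda\}.$$
*Then*
$$\mathbb E\int_0^{|H-Y|}2t\,\psi(Y,t)\,dt\ \ge\ \varepsilon^k+\lambda\big(\mathbb E(H-Y)^2-\varepsilon\big). \tag{3}$$

To interpret this, take $(Y,H)=(f^*(\mathbf x),h(\mathbf x))$. With $G^{k-1}$ in place of $\psi$, the left side of (3) is exactly the expected bag-loss of $h$ in the uniform model. The truncation at $2\lambda$ makes the statement stronger, and is needed in Sec. 3.2.

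*Proof.* Let $\kappa:=(k-1)\varepsilon^k$. The function $u\mapsto u(\lambda-u^{k-1})$ on $[0,\infty)$ is maximized at $u=\varepsilon$, so
$$u(\lambda-u^{k-1})\le\kappa\qquad\text{for all }u\ge0. \tag{4}$$

*Step 1: a convex function.* Let $U(s):=\Pr[H>s]$ and $L(s):=\Pr[H<s]$. Define
$$\phi(s):=\big(\lambda-U(s)^{k-1}\big)_+-\big(\lambda-L(s)^{k-1}\big)_+,\qquad \Phi(s):=\int_0^s\phi .$$
The function $\phi$ is nondecreasing, so $\Phi$ is convex on $[0,1]$.

For all but countably many $s$ we have $U(s)+L(s)=1$. At such $s$, convexity of $u^{k-1}$ and the assumption $\varepsilon\le\varepsilon_k$ give
$$U^{k-1}+L^{k-1}\ge2^{2-k}\ge2\lambda .$$
We claim that at these points
$$\min\{U^{k-1},2\lambda\}\ge\lambda-\phi,\qquad\min\{L^{k-1},2\lambda\}\ge\lambda+\phi. \tag{5}$$
By symmetry it is enough to check the first inequality. If $L^{k-1}\ge\lambda$, its right side equals $\min\{U^{k-1},\lambda\}$. Otherwise $U^{k-1}>\lambda$, and the right side equals $2\lambda-L^{k-1}$, which is at most both $U^{k-1}$ and $2\lambda$.

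*Step 2: eliminating the label.* We show that for all $y,b\in[0,1]$,
$$\int_0^{|b-y|}2t\big(\lambda-\psi(y,t)\big)\,dt\le2\int_0^1\big(\Phi(b)-\Phi(t)\big)_+dt. \tag{6}$$
If $y\le b$, use $G(y,t)\ge U(y+t)$ and (5). The left side is then at most
$$\int_y^b2(s-y)\phi(s)\,ds=2\int_y^b\big(\Phi(b)-\Phi(t)\big)\,dt.$$
If $y>b$, use $G(y,t)\ge L(y-t)$ and (5). The left side is then at most
$$-\int_b^y2(y-s)\phi(s)\,ds=2\int_b^y\big(\Phi(b)-\Phi(t)\big)\,dt.$$
In both cases (6) follows.

*Step 3: integrating over sublevel sets.* Let $z_0:=\min_{[0,1]}\Phi$. For $z>z_0$, write $\{t\in[0,1]:\Phi(t)\le z\}=[l(z),r(z)]$ and $w(z):=r(z)-l(z)$. By Fubini's theorem,
$$2\,\mathbb E\int_0^1\big(\Phi(H)-\Phi(t)\big)_+dt=\int_{z_0}^\infty2w(z)\,\big[U(r(z))+L(l(z))\big]\,dz. \tag{7}$$

The function $r$ is concave and nondecreasing, and $l$ is convex and nonincreasing. Let primes denote right derivatives. We claim that $U(r(z))\le\kappa\,r'(z)$.

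If $r(z)=1$, the left side is zero. Otherwise $\Phi(r(z))=z>z_0$, and the right derivative of $\Phi$ at $r(z)$ is positive and equal to $1/r'(z)$. Since $\phi\le(\lambda-U^{k-1})_+$ and $U$ is right-continuous,
$$0<1/r'(z)\le\lambda-U(r(z))^{k-1}.$$
Multiplying by $U(r(z))$ and applying (4) proves the claim. The mirror argument, using the left-continuity of $L$, gives $L(l(z))\le-\kappa\,l'(z)$.

Hence (7) is at most $\kappa\int2ww'\,dz$. This is at most $\kappa$, because $w^2$ is nondecreasing with values in $[0,1]$. Taking the expectation of (6) at $(y,b)=(Y,H)$ now gives
$$\lambda\,\mathbb E(H-Y)^2-\mathbb E\int_0^{|H-Y|}2t\,\psi(Y,t)\,dt\le\kappa=\lambda\varepsilon-\varepsilon^k,$$
which is (3). □

### 3.2 WITNESS BAGS

We first replace the loss on a bag $B=(\mathbf x_1,\dots,\mathbf x_k)$ by a randomized test $Z_h(B,\omega)\in\{0,1\}$. Let $\omega=(s,t,v)$ be uniform on $[0,1]^3$ and independent of $B$. Put $T:=\max\{s,t\}$, so that $\Pr[T<u]=u^2$ for $u\in[0,1]$.

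- In the uniform model, $Z_h=1$ iff $|h(\mathbf x_i)-f^*(\mathbf x_1)|>T$ for all $i$.
- In the arbitrary model, $Z_h=1$ iff either $f^*(\mathbf x_i)<s,t<h(\mathbf x_i)$ for all $i$, or $h(\mathbf x_i)<s,t<f^*(\mathbf x_i)$ for all $i$.

Here $a<s,t<b$ means that both $s$ and $t$ lie in $(a,b)$. Let $\ell_h(B):=\mathbb E_\omega Z_h(B,\omega)$. In the uniform model this is exactly the loss of $h$ on $B$. In the arbitrary model,
$$\ell_h(B)=\Big(\min_ih(\mathbf x_i)-\max_if^*(\mathbf x_i)\Big)_+^2+\Big(\min_if^*(\mathbf x_i)-\max_ih(\mathbf x_i)\Big)_+^2 .$$
At most one of the two terms is nonzero, and it is at most $\min_{i,i'}(h(\mathbf x_i)-f^*(\mathbf x_{i'}))^2$. Thus in both models, and whatever the adversary does,
$$\mathsf{val}_2(\mathcal I,h)\ge\frac1m\sum_{j=1}^m\ell_h(B_j). \tag{8}$$

**Lemma 3.4.** *Let $\varepsilon$ be as in Theorem 3.1, let $g:\mathcal X\to[0,1]$ have $\mathsf{err}(g)\ge\varepsilon$, and let $\eta\in(0,1)$. There is an event $W_g$, determined by $(B,\omega)$, with the following properties.*

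*(a) $\Pr[W_g]\ge(1-4k\eta/\varepsilon)\,\theta$.*

*(b) On $W_g$, every $h$ with $\max_i|h(\mathbf x_i)-g(\mathbf x_i)|\le\eta$ has $Z_h(B,\omega)=1$.*

*(c) For every $S\subseteq\mathcal X$, $\Pr[W_g\text{ and }B\text{ meets }S]\le(2k^2/\varepsilon^2)\,\theta\,\mathcal D(S)$.*

*Proof.* **Uniform model.** Take $(Y,H)=(f^*(\mathbf x_1),g(\mathbf x_1))$, with $G$ and $\psi$ as in Lemma 3.3. Write $q:=G(Y,T+\eta)$. Let $W_g$ be the event that
$$|g(\mathbf x_i)-Y|>T+\eta\ \text{ for all }i,\qquad\text{and}\qquad v\,q^{k-1}\le2\lambda .$$
Property (b) follows from the triangle inequality.

For (a), condition on $\mathbf x_1$ and $T$. The requirements on $\mathbf x_2,\dots,\mathbf x_k$ and $v$ then hold with probability $\psi(Y,T+\eta)$. Substituting $u=T+\eta$, and using Lemma 3.3 and $\psi\le2\lambda$,
$$\Pr[W_g]=\mathbb E\int_0^{|H-Y|}2(u-\eta)_+\,\psi(Y,u)\,du\ge\theta-4\lambda\eta .$$
This is (a), since $\lambda=k\theta/\varepsilon$.

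For (c), the same conditioning gives $\Pr[W_g,\ \mathbf x_1\in S]\le2\lambda\,\mathcal D(S)$. For $i\ge2$, the conditional probability of $W_g\cap\{\mathbf x_i\in S\}$ is at most
$$\mathcal D(S)\,q^{k-2}\min\{1,2\lambda/q^{k-1}\}.$$
The factor multiplying $\mathcal D(S)$ is at most $\varepsilon^{k-2}$ if $q\le\varepsilon$, and at most $2\lambda/\varepsilon$ otherwise. So each of the $k$ positions contributes at most $(2\lambda/\varepsilon)\mathcal D(S)$. Summing over the positions gives (c).

**Arbitrary model.** Given $s$ and $t$, define the disjoint sets
$$A_1:=\{\mathbf x:f^*(\mathbf x)<s,t<g(\mathbf x)-\eta\},\qquad A_2:=\{\mathbf x:g(\mathbf x)+\eta<s,t<f^*(\mathbf x)\},$$
and let $q_b:=\mathcal D(A_b)$. Let $W_g$ be the event that, for some $b\in\{1,2\}$, all of $B$ lies in $A_b$ and $v\,q_b^{k-1}\le\lambda$. Property (b) is immediate.

For (a), Fubini's theorem gives
$$\mathbb E_{s,t}[q_1+q_2]=\mathbb E_{\mathcal D}\big(|g-f^*|-\eta\big)_+^2\ge\varepsilon-2\eta .$$
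In this model $\lambda=k(\varepsilon/2)^{k-1}$. The tangent to $q^k$ at $\varepsilon/2$ therefore shows that $\min\{q^k,\lambda q\}\ge\lambda q-(k-1)(\varepsilon/2)^k$ for $q\ge0$. Hence
$$\Pr[W_g]=\mathbb E_{s,t}\sum_{b}\min\{q_b^k,\lambda q_b\}\ge\lambda(\varepsilon-2\eta)-(k-1)\theta=\theta-2\lambda\eta .$$

For (c), fix a position $i$. Given $s$ and $t$, the probability of $W_g\cap\{\mathbf x_i\in S\}$ is at most $\sum_b\mathcal D(S)\min\{q_b^{k-1},\lambda\}\le2\lambda\,\mathcal D(S)$. Summing over $i$ completes the proof. □

### 3.3 UNION BOUND OVER A COARSE COVER

Let $\mathcal F_{\rm err}:=\{h\in\mathcal F:\mathsf{err}(h)\ge\varepsilon\}$, which we may assume is nonempty. Attach an independent copy $\omega_j$ of $\omega$ to each bag $B_j$.

**Lemma 3.5.** *Under (2), with probability at least $1-\delta/2$,*
$$\sum_{j=1}^mZ_h(B_j,\omega_j)\ge(1-\gamma/2)\,m\theta\qquad\text{for all }h\in\mathcal F_{\rm err}. \tag{9}$$

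*Proof.* Set $\eta:=\gamma\varepsilon^2/(32k^2)$. By Theorem 2.1, $\mathcal F_{\rm err}$ has an $\eta^2$-cover $\mathcal C\subseteq\mathcal F_{\rm err}$ in $L_1(\mathcal D)$ with
$$\log|\mathcal C|=O\big(d\log(k/(\gamma\varepsilon))\big).$$
This cover does not depend on the sample. Put $\delta':=\delta/(4|\mathcal C|)$ and fix $g\in\mathcal C$.

*There are many witnesses.* Let $J_g$ be the set of $j$ for which $(B_j,\omega_j)$ satisfies $W_g$. By Lemma 3.4(a), $\Pr[W_g]\ge(1-\gamma/8)\theta\ge\theta/2$. The Chernoff bound gives
$$|J_g|\ge(1-\gamma/4)\,m\theta \tag{10}$$
except with probability $\exp(-\gamma^2m\theta/256)$. By (2), this is at most $\delta'$ when $K_0$ is large enough.

*A nearby regressor spoils few witnesses.* For $h\in\mathcal F$ define the set of bags
$$R_{g,h}:=\{B:\ |h(\mathbf x)-g(\mathbf x)|>\eta\text{ for some }\mathbf x\in B\}.$$
Which of $n$ given bags lie in $R_{g,h}$ is determined by comparing $h$ with $g+\eta$ and with $g-\eta$ at $nk$ points. If $n\ge d$ bags are shattered, Sauer's lemma gives $2^n\le(enk/d)^{2d}$. Hence the family $\{R_{g,h}:h\in\mathcal F\}$ has VC-dimension $O(d\log k)$.

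Let $Q_g$ be the law of $B$ conditioned on $W_g$. Given $J_g$, the bags $(B_j)_{j\in J_g}$ are i.i.d. from $Q_g$. When (10) holds, (2) allows us to apply Theorem 2.2 to them with $\alpha=\gamma/8$. Except with probability $\delta'$,
$$\frac{|\{j\in J_g:B_j\in R_{g,h}\}|}{|J_g|}\le Q_g(R_{g,h})+\frac\gamma8\qquad\text{for all }h\in\mathcal F. \tag{11}$$

*Combining the two.* With probability at least $1-\delta/2$, both (10) and (11) hold for all $g\in\mathcal C$. Given $h\in\mathcal F_{\rm err}$, choose $g\in\mathcal C$ with $\mathbb E_{\mathcal D}|h-g|\le\eta^2$. By Markov's inequality, the set $S=\{|h-g|>\eta\}$ has $\mathcal D(S)\le\eta$. Lemma 3.4(c) then gives
$$Q_g(R_{g,h})\le\frac{(2k^2/\varepsilon^2)\,\theta\eta}{\theta/2}=\frac\gamma8 .$$
So at least $(1-\gamma/4)^2m\theta\ge(1-\gamma/2)m\theta$ indices $j\in J_g$ have $B_j\notin R_{g,h}$. By Lemma 3.4(b), each of them has $Z_h(B_j,\omega_j)=1$. □

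### 3.4 REMOVING THE AUXILIARY RANDOMNESS

*Proof.* (of Theorem 3.1) Let $E$ be the event that some $h\in\mathcal F_{\rm err}$ has $\sum_j\ell_h(B_j)<(1-\gamma)m\theta$. This event depends only on the bags. By (8), it suffices to show $\Pr[E]\le\delta$.

Fix bags for which $E$ holds, and fix such an $h$. Over the choice of the $\omega_j$, the sum in (9) is a sum of independent Bernoulli variables. Its mean is below $(1-\gamma)m\theta$, and its variance is at most $m\theta$. By Chebyshev's inequality, it reaches $(1-\gamma/2)m\theta$ with probability at most $4/(\gamma^2m\theta)\le1/2$.

Therefore (9) fails with probability at least $\Pr[E]/2$. Lemma 3.5 now gives $\Pr[E]\le\delta$. □

## 4 TIGHTNESS OF THE BOUND

**Theorem 4.1.** *Let $k\ge2$ and let $\theta$ be as in (1). The following hold in the uniform model, and in the arbitrary model for a suitable adversary.*

*(i) For every $\varepsilon\in(0,1]$ there are $\mathcal D$, $f^*$ and $h$ such that $\mathsf{err}(h)=\varepsilon$ and $m\cdot\mathsf{val}_2(\mathcal I,h)$ has the distribution $\mathrm{Binomial}(m,\theta)$.*

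*(ii) For every $d\ge18$ and $\varepsilon\in(0,1/2]$ there are $\mathcal D$, a class $\mathcal F$ with $\mathsf{Pdim}(\mathcal F)\le d$, and $f^*\in\mathcal F$ with the following property. If $\delta\in(0,1/2]$ and*
$$m\le\frac{d\log(k/\varepsilon)+\log(1/\delta)}{144\,\theta}, \tag{12}$$
*then with probability more than $\delta$ some $h\in\mathcal F$ has $\mathsf{err}(h)=\varepsilon$ and $\mathsf{val}_2(\mathcal I,h)=0$.*

By (i) and the law of large numbers, no threshold above $\theta$ is valid in Theorem 3.1. By (ii), the sample size (2) is optimal up to a constant factor for each fixed $\gamma$. It remains necessary even if we only ask for the bag-loss to be positive.

### 4.1 THE CONSTRUCTION

Let $\mathbb T$ be a circle of length one. For an integer $n\ge1$, let $\mathcal D$ be uniform on
$$\mathcal X:=\{0,\dots,\tau-1\}\times[n]\times\mathbb T .$$
Thus $\mathcal X$ has $\tau$ *sides*, each made of $n$ circles. Let $f^*=b$ on side $b$. For $A\subseteq\mathcal X$, let $h_A$ equal $1-f^*$ on $A$ and $f^*$ elsewhere. Then $\mathsf{err}(h_A)=\mathcal D(A)$.

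Say that $A$ *traps* a bag if all instances of the bag lie in $A$ and on the same side. On a trapped bag, $h_A$ has loss 1. An untrapped bag within one side contains a point outside $A$, so its loss is 0. A bag that meets both sides occurs only in the arbitrary model. There both labels are available, and the adversary can make the loss 0. With this adversary,
$$m\cdot\mathsf{val}_2(\mathcal I,h_A)=\text{the number of bags trapped by }A. \tag{13}$$

An *arc system* is a union of one arc of length $\varepsilon$ from each circle. It has measure $\varepsilon$ and traps a random bag with probability $\tau(\varepsilon/\tau)^k=\theta$. Together with (13), this proves Theorem 4.1(i).

For part (ii), let $\mathcal F$ consist of $f^*$ and all $h_{A\setminus P}$, where $A$ is an arc system and $P$ is a set of at most $3\tau n$ points. Every member other than $f^*$ has error $\varepsilon$.

**Lemma 4.2.** $\mathsf{Pdim}(\mathcal F)\le9\tau n$.

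*Proof.* The pseudo-dimension equals the VC-dimension of the family formed by $\emptyset$ and the sets $A\setminus P$. Suppose this family shatters $N\ge1$ points, of which $N_c$ lie on circle $c$. On each circle, mark the first, third, fifth, and so on, in cyclic order. Some set $A\setminus P$ contains exactly the marked points.

Each gap between consecutive marked points of a circle holds at most one unmarked point. The complement of the arc of $A$ on that circle lies within a single gap. So the arc contains at least $\lfloor N_c/2\rfloor-1\ge(N_c-3)/2$ unmarked points, and all of these must be in $P$. Summing over the $\tau n$ circles gives $(N-3\tau n)/2\le3\tau n$. □

### 4.2 ARCS THAT TRAP FEW BAGS

Fix one side. Let $X$ be the minimum, over all choices of its $n$ arcs, of the number of bags trapped on that side. A fixed choice traps each bag with probability $p:=(\varepsilon/\tau)^k\le1/4$.

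**Lemma 4.3.** *If $mp\le\frac n4\log(k/\varepsilon)$, then $\mathbb EX\le2n/\sqrt e$.*

*Proof.* Let $\beta:=\frac12\log(k/\varepsilon)$, so that $2mp\le n\beta$ and $\varepsilon/k=e^{-2\beta}$.

*Second moment.* Describe a choice of arcs by its starting points $a\in\mathbb T^n$. Let $V$ be the Lebesgue measure of the set of choices that trap no bag. Then $\mathbb EV=(1-p)^m$.

Draw $a,a'$ independently and uniformly. Let $\varepsilon\rho_c$ be the length of the overlap of their arcs on circle $c$, and let $\rho:=\frac1n\sum_c\rho_c$. A bag is trapped by neither choice with probability
$$1-2p+p\rho^k\le(1-p)^2(1+2p\rho^k),$$
where we used $(1-p)^2\ge1/2$. The $\rho_c$ are i.i.d., and $\rho^k\le\frac1n\sum_c\rho_c^k$ by convexity. Hence
$$\frac{\mathbb EV^2}{(\mathbb EV)^2}\le\mathbb E\,e^{n\beta\rho^k}\le\big(\mathbb E\,e^{\beta\rho_1^k}\big)^n .$$

Since $\varepsilon\le1/2$, we have $\rho_1=(1-u/\varepsilon)_+$ with $u$ uniform on $[0,1/2]$. Thus $\mathbb E\rho_1^k=2\varepsilon/(k+1)\le2e^{-2\beta}$. Using $e^{\beta x}\le1+e^\beta x$ for $x\in[0,1]$, we get $\mathbb Ee^{\beta\rho_1^k}\le1+2e^{-\beta}$. By the Cauchy–Schwarz inequality,
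$$\Pr[X=0]\ge\Pr[V>0]\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge\exp(-2ne^{-\beta}). \tag{14}$$

*Concentration.* Given the bags, fix a choice of arcs that attains $X$. Resampling one bag raises $X$ by at most one, and can do so only if this choice traps the new bag. That has probability $p$. So Theorem 2.3 applies with $c=mp$, and
$$\Pr[X=0]\le\exp\big(-(\mathbb EX)^2/(4mp)\big).$$
Comparing with (14),
$$(\mathbb EX)^2\le8mp\,ne^{-\beta}\le4n^2\beta e^{-\beta}\le4n^2/e. \qquad\square$$

*Proof.* (of Theorem 4.1(ii)) Take $n:=\lfloor d/(9\tau)\rfloor\ge d/(18\tau)$. By Lemma 4.2, $\mathsf{Pdim}(\mathcal F)\le d$. Under (12), one of two cases holds.

- **$m\theta\le\frac1{72}\log(1/\delta)$.** Since $\theta\le1/4$, a fixed arc system traps no bag with probability $(1-\theta)^m\ge e^{-2m\theta}>\delta$.
- **$m\theta\le\frac d{72}\log(k/\varepsilon)$.** Then $mp=m\theta/\tau\le\frac n4\log(k/\varepsilon)$. Apply Lemma 4.3 to each side. By Markov's inequality, with probability at least $1-2/(3\sqrt e)>1/2$ some arc system $A$ traps at most $3\tau n$ bags. Let $P$ contain one point from each trapped bag. Then $A\setminus P$ traps none.

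In both cases (13) gives a member of $\mathcal F$ with error $\varepsilon$ and zero bag-loss. □

### 4.3 THE RANGE OF $\varepsilon$

Some restriction on $\varepsilon$ is necessary in the uniform model. Let $\mathcal D(A)=1/2$, $f^*=\sqrt\varepsilon\,\mathbf 1_A$ and $h=\sqrt\varepsilon\,\mathbf 1_{\mathcal X\setminus A}$. Then $\mathsf{err}(h)=\varepsilon$, and the expected bag-loss is $2^{1-k}\varepsilon$. This is below $\varepsilon^k$ whenever $\varepsilon>1/2$, so the endpoint $\varepsilon_k$ is asymptotically optimal as $k\to\infty$. The example also shows that, for $\varepsilon$ close to 1, the constant $1/16$ in the first row of Table 1 has to be read as depending on $k$.

For $\varepsilon>\varepsilon_k$, Theorem 3.1 applied at $\varepsilon_k$ gives the threshold $\varepsilon_k^k\ge2^{-k}/(2k)$. By the example, this is within a factor $4k$ of the best possible.

## 5 COMPARISON WITH UNRESTRICTED LEARNERS

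Now let the learner use any method and output any regressor. It knows $\mathcal F$ and is promised that $f^*\in\mathcal F$. Its minimax error is the least achievable worst-case value of $\mathbb E[\mathsf{err}(\hat h)]$, where the worst case is over $\mathcal D$, $f^*$ and, in the arbitrary model, the adversary. Let $\mathcal M_{\rm unif}$ and $\mathcal M_{\rm arb}$ be the suprema of this quantity over classes with $\mathsf{Pdim}(\mathcal F)\le d$.

**Theorem 5.1.** *There is an absolute constant $C$ such that for all $d\ge1$ and $k,m\ge2$,*
$$\frac1{16}\min\Big\{1,\Big(\frac dm\Big)^{1/k}\Big\}\le\mathcal M_{\rm arb}\le C\Big(\frac{d\log(km)}m\Big)^{1/k},$$
$$\frac1{256}\min\Big\{1,\frac{kd}m\Big\}\le\mathcal M_{\rm unif}\le C\,\frac{kd\log m}m .$$
*The upper bound on $\mathcal M_{\rm arb}$ is attained by every minimizer of the bag-loss over $\mathcal F$.*

Besides Corollary 3.2, the proof uses only standard least squares theory and Assouad's method (see [Tsybakov, 2009]).

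*Proof.* **Arbitrary model, upper bound.** Since $f^*\in\mathcal F$, every minimizer has zero bag-loss. Apply Corollary 3.2 with $\delta=1/m$ and $\varepsilon_{\rm MIR}=C'd\log(km)/m$, for a large constant $C'$. If this value is at least 1, the bound is trivial.

**Arbitrary model, lower bound.** Let $\mathcal X=\{0,1,\dots,d\}$ and $a:=\min\{1,(d/(2km))^{1/k}\}$. Give the point $0$ mass $1-a$, and every other point mass $a/d$. Let $\mathcal F$ be the class of $\{0,1\}$-valued functions that vanish at $0$, and draw $f^*$ uniformly from it. The adversary always reports the smallest label in the bag.

A bag-label can depend on $f^*(i)$ only if the bag contains $i$ and avoids $0$. The expected number of such bags is at most $mka^k/d\le1/2$. With probability at least $1/2$ there is none, and then the conditional expected squared error at $i$ is at least $1/4$. The expected error is therefore at least $a/8$. The claim follows because $(2k)^{1/k}\le2$.

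**Uniform model, upper bound.** Write $\bar h(B):=\frac1k\sum_ih(\mathbf x_i)$. Then $\mathbb E[\sigma\mid B]=\bar f^*(B)$, and
$$\mathbb E(\bar h-\bar f^*)^2=\tfrac1k\mathrm{Var}_{\mathcal D}(h-f^*)+\big(\mathbb E_{\mathcal D}[h-f^*]\big)^2\ge\mathsf{err}(h)/k. \tag{15}$$
Let $\hat h\in\mathcal F$ minimize $\frac1m\sum_j(\bar h(B_j)-\sigma_j)^2$ to within $1/m$.

An empirical $L_1$ cover of $\mathcal F$ on the $mk$ instances gives a cover of $\{\bar h:h\in\mathcal F\}$ on the $m$ bags at the same scale. Apply Theorems 2.1 and 2.4 with $\alpha=C'd(\log m)/m$, which we may assume is at most 1. With probability at least $1-1/m$, the left side of (15) at $h=\hat h$ is at most $2/m+2\alpha$. This gives the bound.

**Uniform model, lower bound.** Let $a:=\min\{1/2,\ kd/(32m)\}$. The domain has two points $o_0,o_1$, each of mass $(1-a)/2$, and points $(i,\pm)$ for $i\in[d]$, each of mass $a/(2d)$. For $b\in\{0,1\}^d$ define
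$$f_b(o_y)=y,\qquad f_b(i,+)=b_i,\qquad f_b(i,-)=1-b_i .$$
This class has pseudo-dimension $d$.

Suppose $b$ and $b'$ differ only at $i$. In a given bag, let $N_\pm$ and $M_y$ count the copies of $(i,\pm)$ and $o_y$, and let $N:=N_++N_-$. Let $p_y$ and $p'_y$ be the probabilities of bag-label $y$ under $f_b$ and $f_{b'}$. With the convention $0/0=0$,
$$\Big(\sqrt{p_y}-\sqrt{p'_y}\Big)^2\le\frac{(p_y-p'_y)^2}{p_y+p'_y}\le\frac{(N_+-N_-)^2}{k(N+M_y)} .$$
Given $N$ and $M_y$, the last numerator has mean $N$. Given $N+M_y$, the count $N$ is binomial with success probability at most $4a/d$. So the right side has expectation at most $4a/(kd)$.

Sum over $y$, and use the subadditivity of the squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ over independent bags. The two laws of the sample are at squared Hellinger distance at most $8ma/(kd)\le1/4$, and hence at total variation distance at most $1/2$.

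Since $u^2+(1-u)^2\ge1/2$ for all real $u$, the expected squared error at each of $(i,\pm)$, averaged over $b$ and $b'$, is at least $1/8$. Averaging over $b$ and summing over $i$ gives expected error at least $a/8$. □

## 6 CONCLUSION

We have found the exact bag-loss threshold that guarantees a nontrivial instance-level accuracy in MIR, and the number of bags this guarantee requires up to an absolute constant. Both are determined for random and for adversarial primary instances. Minimizing the bag-loss is nearly optimal when nothing is known about how primary instances are chosen. When they are known to be random, its worst-case sample requirement exceeds that of least squares on bag averages by a factor exponential in $k$.

Two gaps remain. We have not determined the exact threshold in the uniform model for $\varepsilon>\varepsilon_k$, where the regressor is already worse than the constant $1/2$. The bounds of Theorem 5.1 for unrestricted learners match only up to logarithmic factors.
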